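# Streaming k-means without extra centers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a one-pass algorithm for k-means that keeps at most k input points in memory. These points are its centers, and their expected cost is $O(\log k)$ times the optimum, in any metric space and for any order of the stream. Besides the centers, it stores one real number, and a small integer and a bit per center. With room for $k+\Delta$ centers the ratio is $O(\log(2+k/(\Delta+1)))$, which matches k-means++ run with $k+\Delta$ passes. In the batch setting, we show that k-means# needs only two samples in each of its k rounds, instead of $3\log k$, to achieve a constant approximation. Finally, we prove that the multi-level streaming algorithm built on k-means# can lose a factor exponential in its depth, despite its extra centers.

## 1 Introduction

The streaming k-means algorithm of Ailon, Jaiswal and Monteleoni [AJM09] uses extra centers in two places. Its batch subroutine, k-means#, runs the k rounds of k-means++ [AV07] but draws $3\log k$ centers in each. Its divide-and-conquer scheme then holds many such sets of centers at once. With memory $n^{\alpha}$, the result is an $O(c^{1/\alpha}\log k)$-approximation. The online baseline in their experiments, Online Lloyd's, holds only k centers, but it has no approximation guarantee and performed poorly.

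We ask how many of the extra centers are needed. In particular, can an algorithm as frugal as Online Lloyd's have the guarantee of k-means++?

Our main result, Theorem 3.7, shows that it can. Each arriving point is either forgotten or takes the place of one of the k current centers. There is no buffer and no final clustering step. The usual method of building a larger summary and then clustering it is unavailable here. A slot given to a doubtful point is taken from a real cluster, whose points may never appear again.

For k-means#, Theorem 2.3 shows that two samples per round give expected ratio 25. The original guarantee is 64 with probability $1/4$, using $3\log k$ samples per round. Neither the two samples nor the k rounds can be reduced. In Section 4 we show that the factor $c^{1/\alpha}$ is real, so that our streaming guarantee cannot be obtained from a better analysis of the hierarchy.

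### 1.1 Related work

Divide-and-conquer streaming is due to [GMMM+03], and polylogarithmic memory to [CCP03]. Constant factors are known with $O(k\log n)$ stored points [BMO+11, BLLR21], and for k-median with $O(k)$ points when the order is random [Lan18]. For points on a grid in $\mathbb R^d$, compressed coresets reduce the memory to $\tilde O(dk)$ words at constant accuracy [CWZ23, CWWZ25]. These methods have better ratios than $O(\log k)$, but all of them hold more than k points.

Earlier evidence suggested that extra points are necessary. If clusters can only be merged, a deterministic incremental k-median algorithm with k clusters has ratio $\Omega(k)$ [CP01]. Ackerman and Dasgupta [AD14] argue for extra clusters in incremental cluster recovery. We know of no earlier worst-case guarantee for one-pass k-means or k-median with only k stored points.

Such a guarantee is known for k-center, by the doubling algorithm [CCFM97], and we borrow its growing threshold. We also use point-dependent radii as in weighted k-center [Ple87], and random labels as in priority sampling [DLT07]. Random opening and replacement of centers appear in facility location [Mey01, Fot11], where the number of centers is unconstrained. Our new ingredient is a rule that keeps all k slots occupied and well separated. It lets us charge each lost cluster to a slot held by a costly point.

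In the batch setting, sequential $D^2$ sampling gives a constant factor with $O(k)$ centers [ADK09, Wei16]. With $k+\Delta$ rounds and $1\le\Delta\le k$, its worst-case ratio is $\Theta(1+\log(k/\Delta))$ [MRS20], so a constant factor takes $(1+\Omega(1))k$ rounds. The algorithm k-means|| [BMV+12] reaches a constant factor within k rounds by drawing about k samples per round [Roz20].

#### 1.1.1 Preliminaries

The input is a multiset $\mathcal X$ of n points, and $D$ denotes distance. For $A\subseteq\mathcal X$ and a set of centers $\mathcal C$, the potential is $\phi_{\mathcal C}(A)=\sum_{x\in A}D(x,\mathcal C)^2$, and $\phi_{\mathcal C}=\phi_{\mathcal C}(\mathcal X)$.

Fix an optimal set of k centers, with potential $\phi_{OPT}$. A *cluster* is one of the at most k nonempty parts obtained by assigning each point to a nearest optimal center. The center of cluster $A$ is $o_A$, and $g(x)=D(x,o_A)$ for $x\in A$.

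Sections 2 and 4 are Euclidean, while Section 3 holds in every metric space. The stream is arbitrary, but is fixed before the algorithm tosses its coins. An algorithm *stores m points* if it retains at most m points between consecutive arrivals. We write $a\lesssim b$ when $a\le cb$ for an absolute constant $c$.

## 2 k-means#: Two samples per round are enough

```
1. Draw two centers independently and uniformly from X.
2. In each of k−1 further rounds, with C the centers of the earlier rounds:
3.     Draw two centers independently, each equal to x with
       probability D(x,C)²/φ_C.  (Stop if φ_C = 0.)
```
**Algorithm 1:** k-means# with two samples per round

We use the following known bounds.

**Lemma 2.1** ([AV07]; [MRS20], Lemma 4.1). *Let $A$ be a cluster. If $x$ is uniform in $A$, then $\mathbf{Exp}[\phi_{\{x\}}(A)]=2\phi_{OPT}(A)$. If $\mathcal C$ is any nonempty set and $x\in A$ is drawn with probability proportional to $D(x,\mathcal C)^2$, then $\mathbf{Exp}[\phi_{\mathcal C\cup\{x\}}(A)]\le5\phi_{OPT}(A)$.*

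A cluster is *hit* once a sample falls in it. Give an unhit cluster $A$ the value $5\phi_{OPT}(A)$. When $A$ is hit, fix its value to be its potential with respect to the centers of earlier rounds and its first sample. After round $t$, let

- $H_t$ be the sum of all values,
- $U_t$ be the current potential of the unhit clusters,
- $\sigma_t$ be the number of hit clusters minus $t$.

The hit clusters have potential at most $H_t$. By Lemma 2.1, $H_t$ is a supermartingale, and it remains one if in each step we also condition on the clusters in which the two samples fall.

The idea is that a round is likely to make one of two kinds of progress. If the unhit potential is spread out, the round hits two new clusters, which pays for a wasted round later. If it is concentrated, the round removes a large part of it. To account for both, put $f(U,H)=UH/(U+H)$, with $f(0,0)=0$, and

$$\Psi_t=\begin{cases}3f(U_t,H_t)+2^{-\sigma_t}H_t&\text{if }\sigma_t\ge0,\\ U_t&\text{if }\sigma_t<0.\end{cases}$$

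**Lemma 2.2.** *If $1\le t<k$, $\sigma_t\ge0$ and $U_t>2H_t$, then given the first $t$ rounds, $\mathbf{Exp}[\Psi_{t+1}]\le\Psi_t$.*

*Proof.* Drop the index $t$ and let $p=H/(H+U)<1/3$. Let $q_A$ be the share of the unhit cluster $A$ in $U$, and let $Q=\sum_Aq_A^2$. A sample falls in a hit cluster with probability at most $p$, and in $A$ with probability at least $(1-p)q_A$.

The function $f$ is nondecreasing in both arguments and concave in $H$. Condition on the clusters of the two samples, and bound $U_{t+1}$ by the old potential of the clusters that remain unhit. By Jensen's inequality we may then replace $H_{t+1}$ by $H$. Three effects remain.

(i) If the first sample falls in the unhit cluster $A$, then $f$ drops by at least
$$f(U,H)-f((1-q_A)U,H)\ge q_A\,p(1-p)H.$$
So $3f$ drops in expectation by at least $3Qp(1-p)^2H\ge Q\,2^{-\sigma}p(1-p)H$.

(ii) With probability at least $(1-p)^2(1-Q)$, two new clusters are hit and the second term halves. Since $(1-p)/2\ge p$, the expected drop is at least $(1-Q)2^{-\sigma}p(1-p)H$.

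(iii) With probability at most $p^2$, no new cluster is hit. Then $\Psi$ rises by at most $2^{-\sigma}H$ if $\sigma\ge1$, and by at most $U$ if $\sigma=0$. Since $p^2U=p(1-p)H$, the expected rise is at most $2^{-\sigma}p(1-p)H$ in both cases.

The drops in (i) and (ii) together cancel the rise in (iii). □

**Theorem 2.3.** *Algorithm 1 uses at most k rounds and 2k centers, and $\mathbf{Exp}[\phi_{\mathcal C}]\le25\,\phi_{OPT}$.*

*Proof.* Let $t^*$ be the first $t\ge1$ with $\sigma_t<0$ or $U_t\le2H_t$. If $\sigma_k\ge0$, all clusters are hit and $U_k=0$, so $t^*\le k$. When $U\le 2H$ we have $3f(U,H)\ge U$. Hence $U_k\le U_{t^*}\le\Psi_{t^*}$.

Since $\sigma_1\ge0$, we have $\Psi_1\le4H_1$. Lemma 2.2 gives $\mathbf{Exp}[U_k]\le4\,\mathbf{Exp}[H_1]\le20\phi_{OPT}$. The hit clusters add at most $\mathbf{Exp}[H_k]\le5\phi_{OPT}$. □

With one sample per round the algorithm is k-means++, whose ratio is $\Omega(\log k)$ [AV07]. With $k-1$ rounds, no fixed number of samples suffices (see also [BLK17]). Indeed, on k locations with rapidly decreasing multiplicities the optimum is zero, but with high probability each round finds only one location.

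## 3 A single pass algorithm that stores k points

The algorithm has $m\ge k$ slots, and $m=k$ is the main case. Each point $x$ receives a *label* $w_x\in\{1,16,16^2,\dots\}$, a guess for the size of its cluster. We first prove two properties that hold for arbitrary labels, and then choose the labels at random.

### 3.1 Keeping every slot occupied and separated

The algorithm maintains a threshold $\tau$. The *radius* of $x$ is $r_x=\tau/\sqrt{w_x}$, always computed with the current $\tau$. Thus $w_x>w_s$ implies $r_x\le r_s/4$. Every stored point is either *active* or *spare*. The active points cover the stream. A spare point continues to serve as a center until its slot is needed.

```
Start with S empty and τ = 0. On the arrival of x, with label w_x:
1. If some s in S has w_s ≥ w_x and D(x,s) ≤ r_x, forget x and skip steps 2–5.
2. Make spare every s in S with w_s < w_x and D(x,s) ≤ r_s.
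3. If some s in S has w_s < w_x and D(x,s) ≤ r_s/4,
       delete one such point of largest label.
4. Add x to S as an active point.
5. If |S| = m+1:
   (a) If no point is spare, raise the threshold:
           μ ← min of D(s,s')·√min(w_s,w_s') over pairs s ≠ s' in S
           τ ← max(2τ, μ)
           Scan S by nonincreasing label. Make s spare if an active
           point scanned before it lies within distance r_s.
   (b) Delete any one spare point.
The centers, at every moment, are the points of S.
```
**Algorithm 2:** Streaming with m slots

**Lemma 3.1** (Separation). *Step 5(b) always finds a spare point, and $|S|=m$ between arrivals once $\tau>0$. Just after a raise, the $m+1$ points of $S$ satisfy $D(s,s')\ge\max(r_s,r_{s'})/2$. Between arrivals, distinct $s,s'\in S$ with $w_s\le w_{s'}$ satisfy*
$$D(s,s')\ge r_s/6+r_{s'}/3.\tag{1}$$

*Proof.* Steps 1 and 2 and the scan ensure that any two active points have $D(s,s')>\max(r_s,r_{s'})$. Before a raise all points are active, so $\mu>\tau$, and the new threshold lies in $[\mu,2\mu]$. The upper bound gives the stated separation after a raise, which implies (1). The lower bound shows that the two points attaining $\mu$ cannot both stay active. No arrival decreases $|S|$, so the claim on its size follows.

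It remains to check (1) between a newly added $x$ and each $s$ that survives step 3.

- If $w_s\ge w_x$, step 1 gives $D(x,s)>r_x\ge r_x/6+r_s/3$.
- If $w_s<w_x$ and $D(x,s)>r_s/4$, use $r_s/4=r_s/6+r_s/12\ge r_s/6+r_x/3$.
- Otherwise step 3 deleted a point $s^*\ne s$ with $w_s\le w_{s^*}<w_x$. By (1) for the pair $s,s^*$,
$$D(x,s)\ge r_s/6+r_{s^*}/3-r_{s^*}/4\ge r_s/6+r_x/3.\qquad\square$$

**Lemma 3.2** (Coverage). *Between arrivals, for every $x$ seen so far there is $s\in S$ with $w_s\ge w_x$ and $D(x,s)\le5r_x$.*

*Proof.* We show that every $y$ ever added to $S$ has an active $s$ with $w_s\ge w_y$ and
$$D(y,s)\le4r_y-\tfrac43r_s.$$
Initially $s=y$ works. Only spare points are deleted, so two events need checking.

If step 2 makes $s$ spare on the arrival of $x$, then $x$ becomes active, and $D(y,x)\le4r_y-r_s/3\le4r_y-\frac43r_x$.

A raise at least doubles the radii, so in terms of the new radii $D(y,s)\le2r_y-\frac23r_s$. After the scan there is an active $s'$, possibly $s$ itself, with $w_{s'}\ge w_s$ and $D(s,s')\le r_s$. Then $D(y,s')\le\frac73r_y\le4r_y-\frac43r_{s'}$.

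Finally, a forgotten $x$ is within $r_x$ of some such $y$ with $r_y\le r_x$, because radii never decrease. □

### 3.2 Using random labels

Draw the labels independently with $\mathbf{Pr}[w_x\ge16^i]=16^{-i}$. Then $\mathbf{Pr}[w_x\ge t]\le1/t$ for all $t>0$, and $\mathbf{Pr}[w_x>t]\ge1/(16t)$ for $t\ge1$.

For nonempty $A\subseteq\mathcal X$ let $w(A)=\max_{x\in A}w_x$, and define
$$L_A=\frac{|A|}{w(A)},\qquad G_A=|A|\sum_{x\in A:\ w_x\ge w(A)/4096}g(x)^2.$$
Here $L_A$ measures how much the labels underestimate $|A|$. The quantity $G_A$ pays for representing a cluster by any point whose label is nearly the largest. Let $Z_1\ge Z_2\ge\cdots$ be the numbers $w_xg(x)^2$ in decreasing order, padded with zeros, and let $Z^*=\max_{j\ge2}jZ_j$.

**Lemma 3.3.**

*(a) $\mathbf{Exp}[L_A]\le16$ and $\mathbf{Exp}[e^{L_A/32}]\le2$.*

*(b) $\mathbf{Exp}[G_A]\lesssim\phi_{OPT}(A)$.*

*(c) $\mathbf{Exp}[(Z^*)^{3/2}]^{2/3}\lesssim\phi_{OPT}$.*

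*Proof.* (a) Always $L_A\le|A|$. For $0<y\le|A|$ we have $\mathbf{Pr}[L_A\ge y]\le(1-y/(16|A|))^{|A|}\le e^{-y/16}$. Both bounds follow by integration.

(b) This is clear if $|A|=1$. Otherwise $w_x$ is independent of $w(A\setminus\{x\})$. By (a), the point $x$ appears in the sum with probability at most
$$4096\,\mathbf{Exp}[1/w(A\setminus\{x\})]\le2^{16}/(|A|-1).$$

(c) Assume $\phi_{OPT}>0$, since otherwise $Z^*=0$. The events $w_xg(x)^2>t\phi_{OPT}/j$ are independent, and their probabilities sum to at most $j/t$. So at least $j$ of them occur with probability at most $(j/t)^j/j!\le(e/t)^j$. Summing over $j\ge2$ gives $\mathbf{Pr}[Z^*>t\phi_{OPT}]\le2(e/t)^2$ for $t\ge2e$, which proves (c). □

From now on, $S$, $\tau$ and the radii take their final values, and $\Delta=m-k$. Call $x\in\mathcal X$ a *stray* if $g(x)>r_x/12$, that is, if $w_xg(x)^2>\tau^2/144$. Let $J$ be the number of strays. A cluster is *covered* if it contains a point of $S$ that is not a stray. Put $Y_A=|A|\,D(o_A,S)^2$. The triangle inequality gives
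$$\phi_S\le2\phi_{OPT}+2\sum_AY_A.\tag{2}$$

**Lemma 3.4.** *Every cluster has $Y_A\le2G_A+50\tau^2L_A$. If $\tau>0$, then every covered cluster has $Y_A\le4G_A$, and at most $J-\Delta$ clusters are uncovered.*

*Proof.* Let $a\in A$ have label $w(A)$. Lemma 3.2 gives $s'\in S$ with $w_{s'}\ge w_a$ and $D(o_A,s')\le g(a)+5r_a$. This proves the first claim.

Suppose that $s\in A\cap S$ is not a stray. If $w_s\ge w_a/4096$, then $Y_A\le|A|g(s)^2\le G_A$. Otherwise $r_s\ge256r_a$ and $s\ne s'$. By (1),
$$\frac{r_s}6\le D(s,s')\le\frac{r_s}{12}+g(a)+\frac{5r_s}{256}.$$
Thus $g(a)\ge r_s/24\ge g(s)/2$, and $Y_A\le4G_A$.

Two non-strays $s,s'$ in one cluster satisfy $D(s,s')\le\max(r_s,r_{s'})/6$. By (1), they cannot both be stored. Hence at least $m-J$ clusters are covered, and at most $k-m+J$ are not. □

The bound for covered clusters has no term in $\tau^2$. This matters because $\tau^2$ can be of order $\phi_{OPT}$, so charging it to every cluster would give only an $O(k)$ ratio. It remains to bound the excess
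$$R=\sum_A\max(0,\,Y_A-4G_A).$$
By Lemma 3.4, only uncovered clusters contribute, and $R>0$ requires $\tau>0$ and $J\ge\Delta+1$.

**Lemma 3.5.** $\mathbf{Exp}[R\cdot\mathbf 1_{J\ge2}]\lesssim\ln\!\big(2+\frac k{\Delta+1}\big)\,\phi_{OPT}$.

*Proof.* Let $\Lambda=\ln\big(1+\frac1{\Delta+1}\sum_Ae^{L_A/32}\big)$, where the sum is over all clusters. Suppose $R>0$ and $J\ge2$. List the numbers $L_A/32$ of the uncovered clusters, and pad the list with zeros to length $J$. Since $J\ge\Delta+1$, Jensen's inequality shows that its average is at most $\Lambda$. Also $\tau^2<144Z_J$. Therefore
$$R\le50\tau^2\cdot32J\Lambda\lesssim Z^*\Lambda.$$

By Lemma 3.3(a) and Markov's inequality, $\Lambda$ exceeds $\ln(1+\frac{2k}{\Delta+1})+t$ with probability at most $e^{-t}$. Hence $\mathbf{Exp}[\Lambda^3]^{1/3}\le\ln(1+\frac{2k}{\Delta+1})+2$. Hölder's inequality and Lemma 3.3(c) finish the proof. □

A single stray needs a different argument, because $Z_1$ has infinite mean when $\phi_{OPT}>0$. The proof is in Appendix A.2.

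**Lemma 3.6.** *If $\Delta=0$, then $\mathbf{Exp}[R\cdot\mathbf 1_{J=1}]\lesssim\ln(2k)\,\phi_{OPT}$.*

### 3.3 The memory-approximation tradeoff

We have $\sum_AY_A\le4\sum_AG_A+R$. Combining (2) with Lemmas 3.3(b), 3.5 and 3.6 gives our main result.

**Theorem 3.7.** *There is an absolute constant $c$ such that, for every stream in every metric space and all $m\ge k$, Algorithm 2 with random labels stores m points and satisfies*
$$\mathbf{Exp}[\phi_S]\le c\,\ln\!\Big(2+\frac k{m-k+1}\Big)\,\phi_{OPT}.$$
*In particular, with $m=k$ it is a one-pass $O(\log k)$-approximation for k-means that stores only its k centers.*

The algorithm is told neither n nor k, so the bound holds for each prefix of the stream and each $k\le m$. With $m=\lceil(1+\epsilon)k\rceil$ it is a bi-criterion approximation with ratio $O(\log(2+1/\epsilon))$. Since $\sqrt D$ is also a metric, the theorem applies to k-median as well. We have not optimized $c$, and the value from our proof is large.

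With high probability the exponent of every label fits in $O(\log\log n)$ bits. An arrival takes $O(m)$ distance evaluations, and a raise takes $O(m^2)$. After the first raise, $\tau$ lies between the smallest nonzero distance and $2\sqrt{w(\mathcal X)}$ times the largest. If $\Gamma$ is the ratio of these two distances, the expected number of evaluations is therefore $O(nm+m^2\log(n\Gamma))$.

## 4 Hard instances

The logarithm in Theorem 3.7 cannot be removed for our algorithm.

**Proposition 4.1.** *For $m=k$, Algorithm 2 has expected ratio $\Omega(\log k)$ on some inputs.*

*Proof.* Let $W=\lceil8\ln k\rceil$ and take $k+W$ locations at mutual distance 1. Put $W$ points at each of k locations, and a single point at each of the others. Then $\phi_{OPT}\le W$.

For large k, a location receives only the label 1 with probability at least $(15/16)^W\ge k^{-0.6}$. So with probability $1-o(1)$, at most k locations carry a larger label, and at least $W/512$ single points have label at least 256.

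On this event, every raise involves a point of label 1 and has $\mu=1$. Since a raise requires $\mu>\tau$, the threshold never exceeds 1. By Lemma 3.2, each single point of label at least 256 is stored at the end. So at least $W/512$ of the k large locations have no center, and $\phi_S\ge W^2/512$. □

We next consider the multi-level algorithm of [AJM09, Section 3.3], with $r$ levels. At each level below the last, it runs k-means# $3\log n$ times on a buffer and keeps the cheapest run. It passes those centers to the next level, each weighted by the points nearest to it. The last level runs k-means++. In the experiments of [AJM09], extra levels did essentially no harm. In the worst case, their exponential upper bound has the right form.

**Theorem 4.2.** *Fix $k\ge2$ and $r\ge3$. There are Euclidean streams, with n and the buffer size tending to infinity, on which this algorithm has ratio at least $(3/2)^r/30$ with probability $1-o(1)$.*

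The proof is in Appendix A.3.

## A Appendix

### A.1 Future work

Proposition 4.1 concerns only our algorithm. We do not know whether some other algorithm achieves a constant factor with exactly k stored points. The logarithm comes from clusters whose labels underestimate their size, so counting the points near each center may help. We also have not tested the algorithms experimentally.

### A.2 Proof of Lemma 3.6

We show that a lone stray causes harm only when $\tau^2$ is comparable to a quantity that does not depend on the stray's label.

For a cluster $B$, let $\delta_B$ be the distance from $o_B$ to the nearest other optimal center, or $\infty$ if $k=1$. For a point $z$ that is not alone in its cluster, define
$$F_z=\min_B\ w(B\setminus\{z\})\,\delta_B^2,\qquad L^z=\max_B\ \frac{|B|}{w(B\setminus\{z\})}.$$
The pair $(F_z,L^z)$ is independent of $w_z$. Since $L^z\le2\max_BL_{B\setminus\{z\}}$, Lemma 3.3(a) and Jensen's inequality give $\mathbf{Exp}[L^z]\le64\ln(2k)$.

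Suppose that $R>0$ and that $z$ is the only stray. Consider the $k+1$ points present just after the last raise. At least k of them are not strays, and by the separation in Lemma 3.1 these lie in different clusters. So every cluster $B$ contains one of them, $y_B\ne z$. In particular, $z$ is not alone in its cluster. For $B'\ne B$,
$$D(o_B,o_{B'})\ge\big(\tfrac12-\tfrac16\big)\max(r_{y_B},r_{y_{B'}})\ge\frac{\tau}{3\sqrt{w(B\setminus\{z\})}}.$$
Hence $\tau^2\le9F_z$.

By Lemma 3.4, exactly one cluster $A$ is uncovered. Let $a$ have the largest label in $A\setminus\{z\}$. Since $a$ is not a stray, Lemma 3.2 gives $s\in S$ with $w_s\ge w_a$ and $D(o_A,s)\le6r_a$.

If $s\in A$, then $s=z$, because $A$ is uncovered. Then $w_z=w(A)$ and $Y_A\le G_A$, which contradicts $R>0$. So $s$ belongs to another cluster, whose center is at least as close to $s$ as $o_A$ is. Therefore $\delta_A\le12r_a$, and
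$$F_z\le w_a\delta_A^2\le144\tau^2<144^2\,w_zg(z)^2.$$
Moreover, $R\le Y_A\le36\tau^2L^z\le324F_zL^z$. We have shown that
$$R\cdot\mathbf 1_{J=1}\le324\sum_{z:\ F_z<144^2w_zg(z)^2}F_zL^z.$$

Fix $z$ and condition on all other labels. If $0<F_z<\infty$, then $z$ appears in the sum with probability at most $144^2g(z)^2/F_z$. Otherwise it contributes nothing. Thus
$$\mathbf{Exp}[R\cdot\mathbf 1_{J=1}]\lesssim\sum_zg(z)^2\,\mathbf{Exp}[L^z]\lesssim\ln(2k)\,\phi_{OPT}.\qquad\square$$

### A.3 Proof of Theorem 4.2

Let $q\ge k$ be the number of centers drawn by a run of k-means#. A run whose potential reaches zero is padded with copies of weight zero. Let the buffers have size $qB$. The computation is then a complete $B$-ary tree of height $r$, with $q$ consecutive stream points at each leaf, and $n=qB^r$. Put $\epsilon=4^{-r}$, and let $B\to\infty$ through multiples of $4^r$.

**The stream.** We call certain nodes $v$ *mixed* and give them locations $h_v$. The root is mixed, and its location is a unit vector. For a mixed internal node $v$, write $R_v=\|h_v\|$. Below $\epsilon B$ of its children, every point equals $h_v$. Each remaining child $c$ is mixed, with
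$$h_c=\tfrac12h_v+\sqrt{5/12}\,R_v\,e_c,$$
where $e_c$ is a unit vector in a new orthogonal direction. The points of a mixed leaf $c$ equal $h_c$. For mixed siblings $c\ne c'$,
$$\|h_c\|^2=D(h_c,h_v)^2=\tfrac23R_v^2,\qquad D(h_c,h_{c'})^2=\tfrac56R_v^2.$$
All points below $v$ have norm at most $R_v$. Each $h_c$ is closer to $h_v$ than to its siblings, which will make the weight move outward at every level.

**One level.** Let $v$ be a mixed node other than the root, and let $\eta_v$ be the fraction of its output weight that is not at $h_v$. We prove by induction on the height that $\mathbf{Exp}[\eta_v]\le B^{-\Omega(1)}$, with constants depending on k and $r$. At a leaf, $\eta_v=0$.

For internal $v$, call $h_v$ and the locations of its mixed children *regular*. The fraction of its input weight at other locations is $\eta=\frac1B\sum_c\eta_c$. Suppose that $\eta\le0.01$ and $q/B\le0.01$.

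While a run has drawn only regular locations, a fraction at least $1-\epsilon-\eta-q/B\ge0.96$ of the weight lies at undrawn locations $h_c$. The potential per unit weight is then at least $0.64R_v^2$, and irregular locations contribute at most $4\eta R_v^2$. So each draw is irregular with probability at most $7\eta$. Some run has an irregular draw with probability $O(\eta\log n)$. The probability that no run starts with $h_v$ is at most $(1-\epsilon)^{3\log n}=B^{-\Omega(1)}$.

Outside these two events, a run containing $h_v$ costs at most $(\frac23+4\eta)R_v^2<0.71R_v^2$ per unit weight. Any other run costs at least $0.96\cdot\frac56R_v^2=0.8R_v^2$. So the cheapest run contains $h_v$, and $h_v$ receives the weight of every undrawn $h_c$. This gives $\eta_v\le\eta+q/B$. Using Markov's inequality for the event $\eta>0.01$,
$$\mathbf{Exp}[\eta_v]\le O(\log n)\,\mathbf{Exp}[\eta]+B^{-\Omega(1)},$$
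which completes the induction.

**The last level.** The same bound on irregular draws shows that, with probability $1-o(1)$, k-means++ at the root selects only regular locations. These have norm at least $\sqrt{2/3}$. A fraction at least $1-r\epsilon\ge0.95$ of the stream lies in mixed leaves, and these points have norm $(2/3)^{r/2}\le(2/3)^{3/2}$. The output therefore has potential at least $0.95\cdot\frac2{27}n\ge n/15$.

A single center at the origin has potential at most $n((2/3)^r+r\epsilon)\le2n(2/3)^r$. The ratio is at least $(3/2)^r/30$. □
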